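# Learning Analytic Tikhonov Parameter Rules without Labels at the Parametric Rate: Closed Analytic Manifolds and Small Bounded Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rule that maps noisy data to a regularization parameter can be learned from examples with known solutions. We show that the solutions are not needed when the exact data are distributed, with density bounded below, on an unknown compact real-analytic manifold without boundary. The noise is centered, independent of the solution, and small relative to the geometry of the manifold. Its law is otherwise unknown, and its coordinates may be arbitrarily dependent. From $n$ noisy data in $\mathbb R^m$ we estimate the risks of $K$ given bounded analytic losses, and the covariance of the exact data, with an error of order $\sqrt{(m+\log K)/n}$. For small bounded noise there is no other term. For sub-gaussian noise of small level $\sigma$ there is a remainder $e^{-c/\sigma^2}$. The constants depend on the manifold, the density bound and the width of analyticity of the losses, but not on $m$ or on the noise law. The proof rests on a Lipschitz stability inequality for blind deconvolution. Among all priors that explain the data up to small independent noise, the true one has the least second moment, and the excess controls the error linearly. On a segment the conclusion is false. The constants are not explicit, and no efficient algorithm is claimed.

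**Keywords:** Tikhonov regularization, parameter choice rule, unsupervised learning, blind deconvolution, analytic manifolds.

## 1. Introduction

A linear inverse problem asks for a vector $X\in\mathbb R^d$, given a matrix $A$ and the datum
$$Y=AX+\eta\in\mathbb R^m, \tag{1}$$
where $\eta$ is noise. Tikhonov regularization answers with
$$Z^\alpha(Y)=\arg\min_{z\in\mathbb R^d}\ \|Az-Y\|^2+\alpha\|z\|^2,$$
and the quality of the answer hinges on $\alpha>0$. A *parameter rule* is a map $y\mapsto\alpha(y)$, and its risk is $\mathbb E\|Z^{\alpha(Y)}(Y)-X\|^2$. Classical rules are designed by hand (Engl et al., 1996). When many data from the same source are available, one may try to learn the rule. The risk involves the unobserved $X$, and existing approaches can be sorted by how they deal with this.

- They use labels, that is, pairs $(X_i,Y_i)$, and minimize the empirical risk (Chirinos-Rodríguez et al., 2023).
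- They use a model for the noise, such as a Gaussian law (Stein, 1981), a known covariance (Alberti et al., 2021) or independent coordinates (Batson and Royer, 2019). Weaker knowledge of the noise is paid for by constraints on the learned estimator (Tachella and Davies, 2026).
- They use a low-dimensional prior. This is the approach of De Vito, Fornasier and Naumova (2016), later applied to the elastic net by De Vito et al. (2018).

The third approach needs neither labels nor a noise model, but its guarantees do not give consistency. De Vito, Fornasier and Naumova estimate the projection $\Pi$ onto the subspace spanned by $AX$ by principal component analysis. For sub-gaussian noise of level $\sigma$ they prove, with probability at least $1-2e^{-\tau^2}$,
$$\|\widehat\Pi_n-\Pi\|\lesssim\frac1{\lambda_{\min}}\Big(\sqrt{\frac mn}+\frac{\tau}{\sqrt n}+\sigma^2\Big), \tag{2}$$
where $\lambda_{\min}$ is the least nonzero eigenvalue of the second moment matrix of $AX$. They remove the last term for isotropic noise, and observe that in general it persists as $n\to\infty$. There is a real obstruction to consistent learning in their setting. On a flat set, a small independent summand can be counted as signal or as noise, and the best parameter depends on which it is (Section 5). They propose nonlinear manifolds as the next step, to be treated by local affine approximation.

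In this paper we show that on a closed analytic manifold the obstruction disappears, and that learning without labels is then possible at the parametric rate. Let $AX$ have a density bounded below on such a manifold, contained in a subspace of dimension at most $h$. Let $P_n$ be the empirical law of $Y_1,\dots,Y_n$. We minimize a Tikhonov functional over pairs consisting of a prior $\mu'$ and a noise law $\nu'$:
$$\text{discrepancy}(\mu'*\nu',P_n)+T_s(\nu')+\gamma\int\|x\|^2\,d\mu'(x).$$
Here $T_s$ measures the tails of the one-dimensional marginals of $\nu'$ beyond a scale $s$. The prior $\mu'$ is not required to lie on a curved manifold. We then compute risks as if the minimizer were the true model.

Suppose that $s$ and $\gamma$ are below thresholds that do not depend on $m$, $n$ or the noise. Theorem 9 states that, for any $K$ losses that are holomorphic and bounded by $1$ on a fixed complex neighbourhood, all the computed risks are correct up to
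$$\frac C\gamma\Big(\sqrt{\frac{m+\log K+\tau^2}{n}}+T_s(\nu)\Big) \tag{3}$$
with probability at least $1-e^{-\tau^2}$. The term $T_s(\nu)$, which involves the true noise law $\nu$, vanishes if $\|\eta\|\le s$. It is at most $e^{-s^2/(9\sigma^2)}$ for sub-gaussian noise of level $\sigma\le s/3$, even when $\|\eta\|\approx\sigma\sqrt m$ far exceeds the diameter of the manifold. Apart from this term, the summand $m$ and the constant, (3) is the usual bound for empirical risk minimization with labels.

Three consequences follow under the same assumptions. For bounded noise, the best of $K$ analytic parameter rules is learned with an excess risk proportional to (3), with no dependence on the singular values of $A$. The term $\sigma^2$ in (2) is replaced by $T_s(\nu)$. If $\|\eta\|\le s$, the risk of the best measurable parameter rule is attained in the limit.

The closest earlier work concerns deconvolution with unknown noise. Gassiat et al. (2022) prove identifiability when the noise splits into two independent blocks, and Capitao-Miniconi et al. (2023) estimate supports and singular distributions in that model. Their rates are logarithmic, as are the rates for estimating a general smooth manifold under known Gaussian noise (Genovese et al., 2012). Faster rates are known for finite-dimensional families of supports: spheres, under independent noise coordinates (Capitao-Miniconi and Gassiat, 2022), and algebraic sets, under a known noise covariance (González-Sanz et al., 2025). Schennach and Hu (2013) identify nonlinear errors-in-variables models with mutually independent errors. In our setting the manifold, the density and the noise law all range over infinite-dimensional classes, and nothing is assumed about the dependence within the noise. We know of no published polynomial rate in this generality.

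Several ideas in the proof have precedents. Assigning as much variance as possible to the noise is the principle of minimum trace factor analysis (Shapiro, 1982), and it underlies the identification of a Gaussian noise level (Schwarz and Van Bellegem, 2010). The unsquared discrepancy acts as an exact penalty, as in Burger and Osher (2004). Our division estimates for entire functions are in the tradition of Malgrange (1956), and Lane and Bates (1987) used complex analysis for multidimensional blind deconvolution. The last step of Theorem 5 is a variant of the argument of Pawula (1967) that positivity truncates a moment expansion at order two.

Section 2 fixes the setting and defines the estimator. Section 3 proves the stability inequality, and Section 4 derives the statistical bounds. Section 5 gives examples that delimit the result, and Section 6 lists open questions. Two lemmas of complex analysis are proved in the appendices.

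## 2. Setting

We write $B_\rho$ for the closed real ball of radius $\rho$ about the origin, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. On complex vectors, $\langle\cdot,\cdot\rangle$ is bilinear and $\|\cdot\|$ is the Hermitian norm. The sub-gaussian norm is
$$\|\eta\|_{\psi_2}=\sup_{\|u\|=1}\ \sup_{q\ge1}\ q^{-1/2}\big(\mathbb E|\langle\eta,u\rangle|^q\big)^{1/q}.$$
For a probability measure $\mu$ we set $\Sigma_\mu=\int x\otimes x\,d\mu$ and $v(\mu)=\int\|x\|^2d\mu$. For a finite complex measure $\Gamma$ we set
$$L_\Gamma(\zeta)=\int e^{\langle\zeta,x\rangle}d\Gamma(x),\qquad \|\Gamma\|_*=\sup_{\xi\text{ real}}\frac{|L_\Gamma(i\xi)|}{(1+\|\xi\|)^2}.$$
The norm $\|\cdot\|_*$ is at most the total variation norm and does not increase under orthogonal projections. In $\mathbb R^N$, Fourier inversion gives
$$\Big|\int\phi\,d\Gamma\Big|\le C_N\|\phi\|_{C^{N+3}}\|\Gamma\|_*\qquad\text{if }\operatorname{supp}\phi\subset B_3. \tag{4}$$

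**Assumption 1.** In the model (1):

a) $\|A\|\le1$ and $\|X\|\le1$;

b) the law $\mu$ of $AX$ is carried by a compact real-analytic submanifold $M\subset B_1$ without boundary, and $\mu\ge c_0\operatorname{vol}_M$ for some $c_0>0$;

c) $M$ lies in a linear subspace of dimension at most $h$;

d) $\eta$ is centered and independent of $X$, with $\|\eta\|_{\psi_2}\le\sigma\le1$ and $\|\eta\|\le R$ almost surely, where $R\in(0,\infty]$.

The manifold need not be connected, and the density need not be smooth or bounded above. Condition c) is the low-rank condition of De Vito, Fornasier and Naumova. It makes our constants independent of $m$, since they depend on $M$ only up to linear isometry. The radius $R$ may be infinite, and it serves only to accommodate losses that grow at infinity. We denote by $\nu$ the law of $\eta$, by $P=\mu*\nu$ the law of $Y$, and we put $N=\min\{2h,m\}$.

### 2.1 Distribution dependent quantities

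Fix $r\in(0,1]$. A *loss* is a function $\Phi$ that is holomorphic and bounded by $1$ in modulus on
$$\mathcal U=\{(w,y)\in\mathbb C^m\times\mathbb C^m:\ \operatorname{dist}(w,B_1)<r,\ \operatorname{dist}(y,B_{R+2})<r\},$$
and real at real points. Its risk is
$$\mathcal E_{\mu,\nu}(\Phi)=\iint\Phi(x,x+y)\,d\mu(x)\,d\nu(y)=\mathbb E\,\Phi(AX,Y).$$

For a parameter rule $\alpha(\cdot)$, put
$$\Phi_\alpha(w,y)=\big\langle y,AA^T(AA^T+\alpha(y)I)^{-2}y\big\rangle-2\big\langle w,(AA^T+\alpha(y)I)^{-1}y\big\rangle. \tag{5}$$
Then $\Phi_\alpha(AX,Y)=\|Z^{\alpha(Y)}(Y)-X\|^2-\|X\|^2$, so $\Phi_\alpha$ ranks rules by their risk. We call the rule *analytic with lower bound* $\alpha_0>0$ if it extends holomorphically to $\{\operatorname{dist}(y,B_{R+2})<r\}$ with $\operatorname{Re}\alpha\ge\alpha_0$. For $\lambda\ge0$ we then have $|\lambda+\alpha|^{-1}\le1/\alpha_0$ and $\lambda|\lambda+\alpha|^{-2}\le1/(4\alpha_0)$. Hence, if $R<\infty$,
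$$|\Phi_\alpha|\le2(R+3)^2/\alpha_0\quad\text{on }\mathcal U. \tag{6}$$
An example is the neural network rule
$$\alpha(y)=\alpha_0+\exp\Big(\sum_jc_j\tanh(\langle a_j,y\rangle+b_j)\Big),$$
with $\|a_j\|\le L$, $\sum_j|c_j|\le L$, $L\ge1$ and $r\le1/(2L^2)$.

The size of the noise enters through
$$T_s(\nu)=\sup_{\|u\|=1}\int\Big(\frac{|\langle y,u\rangle|}{s}-1\Big)_+d\nu(y).$$
Clearly $T_s(\nu)=0$ if $\|\eta\|\le s$. Integrating the tail bound $\mathbb P[|\langle\eta,u\rangle|>3\sigma t]\le2e^{-t^2}$ (De Vito, Fornasier and Naumova, 2016, Appendix B) gives
$$T_s(\nu)\le e^{-s^2/(9\sigma^2)}\qquad\text{if }\sigma\le s/3. \tag{7}$$

### 2.2 Empirical quantities

Let $\mathcal F$ be a finite nonempty family of losses. A *test function* is either the constant $1$ or a function on $B_{R+1}$ of the form
$$g(y)=\Phi(w,\,a+y-\Pi_Ey),$$
where $\Phi\in\mathcal F$, $w\in B_1$, $\dim E=N$, and $a\in\mathbb C^m$ satisfies $\operatorname{dist}(a,B_1)\le r/2$. For a measure $\Gamma$ on $B_{R+1}$, define
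$$\|\Gamma\|_{\mathcal F}=\sup_g\|g\Gamma\|_*,$$
where $g\Gamma$ has density $g$ with respect to $\Gamma$.

A pair $(\mu',\nu')$ of probability measures is *admissible* if $\mu'$ is carried by the unit ball of a subspace of dimension at most $h$, and $\nu'$ is centered and carried by $B_R$. Let $P_n$ be the empirical law of independent copies $Y_1,\dots,Y_n$ of $Y$. Given $s,\gamma>0$, we let $(\widehat\mu,\widehat\nu)$ be an admissible pair that minimizes
$$\|\mu'*\nu'-P_n\|_{\mathcal F}+T_s(\nu')+\gamma\,v(\mu') \tag{8}$$
up to $1/n$. The functional is continuous for the Wasserstein distance $W_1$, so the pair can be chosen measurably from a countable dense set. It depends on $h$, $R$, $r$, $s$, $\gamma$ and $\mathcal F$, but not on $M$ or its dimension.

## 3. Stability inequalities

This section is deterministic and takes place in $\mathbb R^N$. The manifold $M\subset B_1$ and the measure $\mu$ are as in Assumption 1b), and $r$ now denotes a free radius. Constants $C$ depend only on $M$, $c_0$, $N$ and any subscripts.

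Let $\ell(x)=\operatorname{dist}(x,M)$ and $U_\rho=\{w\in\mathbb C^N:\operatorname{dist}(w,M)<\rho\}$. The nearest point map $\varpi$ onto $M$ is real-analytic near $M$. So there is $\rho_0\le1$ such that $\varpi$ extends holomorphically to $U_{\rho_0}$, with $\|D\varpi\|\le2$ and bounded second derivatives. The function $\ell^2=\langle x-\varpi(x),x-\varpi(x)\rangle$ extends as well. Throughout, $u$ is a real unit vector, and
$$H(z,u)=\max_{x\in M}\ \operatorname{Re}(z)\langle u,x\rangle,\qquad \mathcal S=\{z\in\mathbb C:\ |\operatorname{Im}z|\le|\operatorname{Re}z|\}.$$

We use two scales of norms. For a Borel function $F$, let $\|F\|_{(\rho)}$ be the infimum of all $K$ such that $|F|\le K$ on $B_1$ and $F$ agrees on $B_1\cap U_\rho$ with a holomorphic function on $U_\rho$ bounded by $K$. For a sequence $q=(q_\beta)_{\beta\in\mathbb N^N}$, let
$$\|q\|_r=\sup_\beta\frac{|q_\beta|}{r^{|\beta|}},\qquad L_q(\zeta)=\sum_\beta\frac{q_\beta\zeta^\beta}{\beta!},\qquad q(\partial)F=\sum_\beta\frac{q_\beta\,\partial^\beta F}{\beta!}.$$
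Direct summation and Cauchy's estimates on polydiscs of radius $2r$ give
$$|L_q(\zeta)|\le\|q\|_re^{\sqrt Nr\|\zeta\|},\qquad \sup_M|q(\partial)F|\le2^N\|q\|_r\sup_{U_{3\sqrt Nr}}|F|. \tag{9}$$
A compactly supported measure $\delta$ is identified with its sequence of moments. We write $F^\delta(x)=\int F(x+y)\,d\delta(y)$. For $F$ as in (9) and $\delta$ carried by $B_r$, we have $F^\delta=\delta(\partial)F$ on $M$.

An exponential $e^{z\langle u,\cdot\rangle}$ can grow by a factor $e^{\rho|z|}$ at distance $\rho$ from $M$. Our first lemma replaces it by a function that agrees with it to second order on $M$ and has $\rho^2$ in place of $\rho$. It fails for manifolds with boundary.

**Lemma 1.** *Let*
$$F_{z,u}(w)=e^{z\langle u,\varpi(w)\rangle}\sum_{k=0}^2\frac{\big(z\langle u,w-\varpi(w)\rangle\big)^k}{k!}.$$
*There is $\kappa>0$ such that, for $\rho\le\rho_0/2$ and $z\in\mathcal S$,*
$$\sup_{U_\rho}|F_{z,u}|\le C(1+|z|)^2e^{H(z,u)+\kappa\rho^2|z|}. \tag{10}$$
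*Moreover, for real $x$ with $\ell(x)<\rho_0$,*
$$|e^{z\langle u,x\rangle}-F_{z,u}(x)|\le|z|^3\ell(x)^3e^{H(z,u)+\ell(x)|z|}. \tag{11}$$

**Proof.** Write $z=(1+i\theta)\operatorname{Re}z$ with $|\theta|\le1$, and $w=x+iy\in U_\rho$. Since $\varpi(x)$ and $D\varpi(x)$ are real, two Taylor expansions at $x$ give
$$\operatorname{Re}\big[(1+i\theta)\varpi(w)\big]=\varpi(x)-\theta D\varpi(x)y+O(\rho^2)=\varpi(x-\theta y)+O(\rho^2).$$
The point $\varpi(x-\theta y)$ belongs to $M$. Hence $\operatorname{Re}(z\langle u,\varpi(w)\rangle)\le H(z,u)+\kappa\rho^2|z|$, which gives (10). Bound (11) is the Taylor remainder of the exponential. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *Let $q$ be a complex sequence with $\|q\|_r<\infty$ for some $r$, and let $0<t\le1$. If*
$$|L_q(zu)L_\mu(zu)|\le Ke^{H(z,u)+t|z|}\qquad\text{for all }u\text{ and all }z\in\mathcal S,$$
*then $\|q\|_{60t}\le CKt^{-4N}$.*

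**Lemma 3.** *Let $\rho\le\rho_0/4$, and let $F$ be holomorphic and bounded by $1$ on $U_{3\rho}$. There is a Fourier series $G(x)=\sum_{\xi\in\mathbb Z^N}c_\xi e^{i\langle\xi,x\rangle}$ such that*
$$\sum_\xi|c_\xi|e^{\rho\|\xi\|/2}\le C_\rho,\qquad |F(x)-G(x)|\le C_\rho\,\ell(x)^3\quad\text{for real }x\text{ with }\ell(x)\le\rho.$$

Let $\mathcal N_s$ be the set of centered probability measures on $B_s$. We compare $(\mu,\nu)$ with a pair $(\mu',\nu')$ in which $\mu'$ is an *arbitrary* probability measure on $B_1$. We write
$$\delta=\nu-\nu',\qquad\Delta=\|\mu*\nu-\mu'*\nu'\|_*.$$
Set $b_1=24\sqrt N$ and $b_2=60(\kappa b_1^2+4)$. Fix $\bar r>0$ with $b_1\bar r\le\rho_0/2$ and $b_2\bar r\le1/2$.

**Proposition 4.** *For each $r\le\bar r$ there is $s_r>0$ such that, if $\nu,\nu'\in\mathcal N_{s_r}$, then*
$$\Big|\int F\,d(\mu'-\mu)\Big|\le C_r\|F\|_{(b_1r)}\big(\|\delta\|_r+\Delta\big)\quad\text{for all }F, \tag{12}$$
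$$\|\delta\|_{b_2r^2}\le C_r\big(\|\delta\|_r+\Delta\big). \tag{13}$$

Since $b_2r^2\le r/2$, bound (13) controls a stronger norm by a weaker one. This is what closes the infinite hierarchy of moment equations.

**Proof.** Put $K=\|\delta\|_r+\Delta$ and $\rho=8\sqrt Nr$, so that $3\rho=b_1r$. Let $C_\rho$ be the constant of Lemma 3. Choose $t\le r^2$ so small that $tC_\rho\sup_{U_{3\rho}}|\ell^2|\le1/2$, and let $s_r=\min\{t/4,r^3/8\}$.

*Step 1: localization.* Let $0\le\chi\le1$ be smooth, equal to $1$ on $\{\ell\le t/4\}$ and to $0$ on $\{\ell\ge t/2\}$. Then $\int\chi\,d(\mu*\nu)=1$ and $\int\chi\,d(\mu'*\nu')\le\mu'(\ell\le t)$. By (4),
$$\mu'(\ell>t)\le C_r\Delta. \tag{14}$$
Let $\mu''$ be the restriction of $\mu'$ to $\{\ell\le t\}$. Set $\omega=\mu''-\mu$ and $\Gamma=\mu''*\nu'-\mu*\nu$, so that
$$L_\omega L_{\nu'}=L_\mu L_\delta+L_\Gamma. \tag{15}$$
The measure $\Gamma$ is carried by $\{\ell\le2t\}$, and $\|\Gamma\|_*\le C_r\Delta$ by (14). Apply (4) to an exponential multiplied by a cutoff supported in $\{\ell\le3t\}$. This gives
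$$|L_\Gamma(zu)|\le C_r\Delta\,e^{H(z,u)+4t|z|}\qquad(z\in\mathbb C). \tag{16}$$

*Step 2: division by the noise.* By (9), (15) and (16),
$$|L_\omega(zu)L_{\nu'}(zu)|\le C_rKe^{|\operatorname{Re}z|+\sqrt Nr|z|}.$$
Fix $\lambda>0$. On the disc $|z-i\lambda|\le r\lambda$, the right side is at most $C_rKe^{3\sqrt Nr\lambda}$. On the disc $|z|\le2\lambda$, the function $f(z)=L_{\nu'}(zu)$ is bounded by $e^{2s_r\lambda}$, and $f(0)=1$. We apply Lemma 14 of Appendix A to these two discs, whose radii have ratio $r/2$. It costs a factor $e^{8s_r\lambda/r^2}\le e^{r\lambda}$. Hence
$$|L_\omega(i\xi)|\le C_rKe^{4\sqrt Nr\|\xi\|}=C_rKe^{\rho\|\xi\|/2}\qquad(\xi\in\mathbb R^N). \tag{17}$$

*Step 3: analytic test functions.* Let $F$ be holomorphic and bounded on $U_{3\rho}$. Integrate the series of Lemma 3 against $\omega$ and use (17). Since $\ell$ vanishes on $M$,
$$\Big|\int F\,d\omega\Big|\le\Big(C_rK+tC_\rho\int\ell^2d\mu''\Big)\sup_{U_{3\rho}}|F|.$$
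Take $F=\ell^2$. By the choice of $t$, the last term can be absorbed on the left. Thus
$$\int\ell^2d\mu''\le C_rK,\qquad\text{and so}\qquad\Big|\int F\,d\omega\Big|\le C_rK\sup_{U_{3\rho}}|F|. \tag{18}$$
Together with (14), this proves (12).

*Step 4: the gain.* For $z\in\mathcal S$, write $e^{z\langle u,\cdot\rangle}$ as $F_{z,u}$ plus a remainder. By (10), (11) and (18),
$$|L_\omega(zu)|\le C_rK(1+|z|)^3e^{H(z,u)+(\kappa b_1^2r^2+t)|z|}.$$
Insert this in (15), and use (16) and $|L_{\nu'}(zu)|\le e^{s_r|z|}$. We obtain
$$|L_\mu(zu)L_\delta(zu)|\le C_rKe^{H(z,u)+(\kappa b_1^2+4)r^2|z|}.$$
Lemma 2 now gives (13). ∎

We can now prove the central inequality.

**Theorem 5.** *For every $r>0$ there are $s_*>0$ and $C_r$, depending only on $M$, $c_0$, $N$ and $r$, with the following property. Let $\mu\ge c_0\operatorname{vol}_M$ be a probability measure on $M$, let $\mu'$ be any probability measure on $B_1$, and let $\nu,\nu'\in\mathcal N_{s_*}$. Put*
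$$D=\big[v(\mu')-v(\mu)\big]_++\|\mu*\nu-\mu'*\nu'\|_*.$$
*Then*
$$\|\nu-\nu'\|_r\le C_rD,\qquad\Big|\int F\,d(\mu'-\mu)\Big|\le C_rD\,\|F\|_{(r)}\quad\text{for all }F.$$

**Proof.** Let $r_0=\min\{\bar r,r/b_1\}$. By (12), it suffices to bound $\|\delta\|_{r_0}$ by a multiple of $D$. Suppose this is impossible. Then there are $\mu_j,\mu_j'$ and $\nu_j,\nu_j'\in\mathcal N_{1/j}$ such that
$$a_j:=\|\delta_j\|_{r_0}>jD_j.$$
For large $j$ we have $0<a_j\le2$. Also $\Delta_j=o(a_j)$.

*Step 1: a limit.* Put $r_{i+1}=b_2r_i^2$, so that $r_i\to0$. Finitely many applications of (13) show that, for each $\rho>0$, the norms $\|\delta_j\|_\rho/a_j$ are bounded for large $j$. Pass to a subsequence along which every moment of $\delta_j/a_j$ converges, with limit $q$. Boundedness in $\|\cdot\|_{\rho/2}$ upgrades this to convergence in $\|\cdot\|_\rho$, for every $\rho$. Hence
$$\|q\|_{r_0}=1,\qquad\|q\|_\rho<\infty\ \text{ for all }\rho>0,\qquad q_\beta=0\ \text{ for }|\beta|\le1.$$
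We may also assume that $\mu_j$ converges weakly to some $\mu\ge c_0\operatorname{vol}_M$ on $M$.

Define the homogeneous polynomials $p_k(u)=\sum_{|\beta|=k}\frac{k!}{\beta!}q_\beta u^\beta$. The noises are centered, so second moments add under convolution. By (4),
$$v(\nu_j)-v(\nu_j')\le v(\mu_j')-v(\mu_j)+C\Delta_j\le CD_j.$$
Dividing by $a_j$, we find that the quadratic form $p_2$ has trace at most $0$.

*Step 2: positivity.* For $F$ holomorphic near $M$, let $\Lambda(F)=\int q(\partial)F\,d\mu$. We claim that
$$\Lambda(F)\ge0\quad\text{if }F=0\text{ on }M\text{ and }F\ge0\text{ on a real neighbourhood of }M. \tag{19}$$
Choose $\rho\le b_1\bar r/4$ such that $F$ is holomorphic and bounded on $U_{4\rho}$, and nonnegative at its real points. Let $G=\chi F$, where $\chi\ge0$ is smooth, equal to $1$ on $\{\ell\le2\rho\}$, and supported in $\{\ell<3\rho\}$. Then
$$0\le\int G\,d(\mu_j'-\mu_j)=\int G^{\delta_j}d\mu_j+\int G\,d(\mu_j'*\nu_j'-\mu_j*\nu_j)-\int(G^{\nu_j'}-G)\,d(\mu_j'-\mu_j).$$
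The first term on the right is $a_j(\Lambda(F)+o(1))$, by (9) and Step 1. The second is $O(\Delta_j)=o(a_j)$, by (4). The third is $o(a_j)$, by (12) at radius $\rho/b_1$, because $\|G^{\nu'_j}-G\|_{(\rho)}\to0$. This proves (19).

Now suppose that $F=O(\ell^3)$ at real points. For every $\epsilon>0$, (19) applies to $\epsilon\ell^2\pm F_1$, where $F_1$ is the holomorphic extension of the real or the imaginary part of $F$. Hence
$$\Lambda(F)=0\quad\text{if }F=O(\ell^3). \tag{20}$$

*Step 3: $q$ has finitely many nonzero terms.* By (11) and (20),
$$L_q(zu)L_\mu(zu)=\Lambda(e^{z\langle u,\cdot\rangle})=\Lambda(F_{z,u}).$$
For $z\in\mathcal S$, bounds (9) and (10) show that the modulus of this quantity is at most
$$Cr_i^{-4}\|q\|_{r_i}e^{H(z,u)+(\kappa b_1^2+4)r_i^2|z|},$$
with $C$ independent of $i$. Lemma 2 gives $\|q\|_{r_{i+1}}\le Cr_i^{-4-8N}\|q\|_{r_i}$.

Put $t_i=b_2r_i\le1/2$, so that $t_{i+1}=t_i^2$. For a suitable $p$ we have $\|q\|_{r_{i+1}}\le t_i^{-p}\|q\|_{r_i}$ for all $i$. Since $t_0t_1\cdots t_{i-1}\ge t_i$, it follows that $\|q\|_{r_i}\le t_i^{-p}$. Thus $|q_\beta|\le t_i^{|\beta|-p}$ for all $i$, and $q_\beta=0$ whenever $|\beta|>p$.

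*Step 4: conclusion.* Let $k\ge2$ be the largest index with $p_k\ne0$. Fix $u$ and a polynomial $G$, and put $F(x)=\langle u,x-\varpi(x)\rangle^kG(x)$. At $x\in M$, the gradient of $\langle u,x-\varpi(x)\rangle$ is the normal component $u_x^\perp$ of $u$. All derivatives of $F$ of order less than $k$ vanish on $M$. Therefore
$$\Lambda(F)=\int p_k(u_x^\perp)\,G(x)\,d\mu(x).$$
The measure $\mu$ has full support in $M$. Moreover $u_x^\perp=u$ at a point where $\langle u,\cdot\rangle$ attains its maximum on $M$.

If $k\ge3$, the integral vanishes for all $G$ by (20). So $p_k(u)=0$ for all $u$, a contradiction. If $k=2$, the integral is nonnegative whenever $G$ is a square, by (19). So $p_2$ is positive semidefinite. Its trace is at most $0$, so $p_2=0$, again a contradiction. ∎

In particular, every decomposition $\mu*\nu=\mu'*\nu'$ of the kind considered in the theorem has $v(\mu')>v(\mu)$, unless it is the true one.

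## 4. Concentration inequalities

We return to $\mathbb R^m$ and to the radius $r$ of Section 2. From Proposition 7 on, constants may depend on $M$, $c_0$, $h$ and $r$.

Theorem 5 concerns only $N$ coordinates of the noise, whereas a loss depends on all $m$ of them. To bridge this gap we construct an unbiased risk estimate that is determined by the prior and is valid for every small noise. Let $\mathcal K_\rho\subset\mathbb C^N$ be the open $\rho$-neighbourhood of the convex hull of $M$.

**Lemma 6.** *Let $\rho\le1/2$. For each $\beta\in\mathbb N^N$ there is a holomorphic function $\psi_\beta$ on $\mathcal K_{2\rho}$ such that*
$$\sup_{\mathcal K_\rho}|\psi_\beta|\le C_\rho(120\rho)^{|\beta|},\qquad\int\psi_\beta(x+y)\,d\mu(x)=y^\beta\quad(y\in B_\rho).$$

**Proof.** Let $\mathcal H$ be the Hilbert space of square-integrable holomorphic functions on $\mathcal K_{2\rho}$. A finitely supported complex measure $\delta$ on $B_\rho$ defines a bounded functional $\Theta_\delta(\psi)=\int\psi\,d(\mu*\delta)$ on $\mathcal H$. Testing it on exponentials gives
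$$|L_\delta(zu)L_\mu(zu)|\le C\|\Theta_\delta\|e^{H(z,u)+2\rho|z|}.$$
By Lemma 2, $|\int y^\beta d\delta|\le C_\rho(120\rho)^{|\beta|}\|\Theta_\delta\|$. So $\Theta_\delta\mapsto\int y^\beta d\delta$ is a well-defined bounded linear functional on a subspace of $\mathcal H^*$. It is therefore represented by some $\psi_\beta\in\mathcal H$ of norm at most $C_\rho(120\rho)^{|\beta|}$. Taking $\delta$ to be a point mass gives the identity. The mean value inequality gives the uniform bound. ∎

**Proposition 7.** *There are $s_0,C_1>0$ with the following property. Let $s\le s_0$, let $(\mu',\nu')$ be admissible, and put*
$$\mathcal D=[v(\mu')-v(\mu)]_++\|\mu*\nu-\mu'*\nu'\|_{\mathcal F}+T_s(\nu)+T_s(\nu').$$
*Then*
$$|v(\mu')-v(\mu)|+\|\Sigma_{\mu'}-\Sigma_\mu\|+\max_{\Phi\in\mathcal F}\big|\mathcal E_{\mu',\nu'}(\Phi)-\mathcal E_{\mu,\nu}(\Phi)\big|\le C_1\mathcal D.$$

**Proof.** Let $E$ be a subspace of dimension $N$ that carries both $\mu$ and $\mu'$, and identify it with $\mathbb R^N$. Write $y=y_1+y_2$ with $y_1\in E$ and $y_2\in E^\perp$. Put $\varrho=r/(2\sqrt N)$ and $\rho=\varrho/240$. Let $s_*$ be the threshold of Theorem 5 for the radius $\rho/4$, and define $s_0$ by $2Ns_0=\min\{s_*,\rho/4\}$. Set $\bar s=2Ns$.

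*Truncation.* On $\{\|y_1\|>\bar s\}$ we have $\|y_1\|\le2(\|y_1\|-Ns)$. Bounding $\|y_1\|$ by the sum of the moduli of its $N$ coordinates, we get
$$\int_{\|y_1\|>\bar s}\|y_1\|\,d\nu\le\bar s\,T_s(\nu),\qquad\nu(\|y_1\|>\bar s)\le T_s(\nu). \tag{21}$$
In the law of $y_1$, move the mass outside $B_{\bar s}$ to the origin. The mean then has norm at most $\bar sT_s(\nu)$. Cancel it by adding a mass of at most $T_s(\nu)$ at a point of norm $\bar s$, and renormalize. The result belongs to $\mathcal N_{\bar s}$ and is within $4T_s(\nu)$ of the law of $y_1$ in total variation norm. Do the same for $\nu'$. Theorem 5, applied to the truncated laws, gives
$$\Big|\int F\,d(\mu'-\mu)\Big|\le C\mathcal D\,\|F\|_{(\rho/4)} \tag{22}$$
for functions $F$ on $E$. Quadratic functions $F$ give the bounds on $v$ and $\Sigma$.

*The unbiased risk estimate.* Fix $\Phi\in\mathcal F$, and let $G(y)=\int\Phi(x,x+y)\,d\mu(x)$. Expand it in the first variable as $G(y_1+y_2)=\sum_\beta G_\beta(y_2)\,y_1^\beta$. By Cauchy's formula on the polycircle of radius $\varrho$, the function $y\mapsto\varrho^{|\beta|}G_\beta(y_2)$ is an average of test functions multiplied by constants of modulus one. So, with $\Gamma=\mu*\nu-\mu'*\nu'$,
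$$|G_\beta|\le\varrho^{-|\beta|},\qquad\|G_\beta\Gamma\|_*\le\varrho^{-|\beta|}\mathcal D.$$
Let $0\le\chi\le1$ be a smooth function on $E$ that equals $1$ at the real points of $\mathcal K_{\rho/2}$ and is supported in $\mathcal K_{3\rho/4}$. Define
$$\Psi(y)=\chi(y_1)\sum_\beta\psi_\beta(y_1)\,G_\beta(y_2).$$
Since $120\rho/\varrho=1/2$, the series converges geometrically and $|\Psi|\le C$. Cauchy's estimates give $\|\chi\psi_\beta\|_{C^{N+3}}\le C(120\rho)^{|\beta|}$. Applying (4) to the projections of the measures $G_\beta\Gamma$ onto $E$, we obtain
$$\Big|\int\Psi\,d\Gamma\Big|\le C\mathcal D. \tag{23}$$

*Comparison.* Let $y\in B_R$ with $\|y_1\|\le\rho/4$. By Lemma 6,
$$\int\Psi(x+y)\,d\mu(x)=G(y)=\int\Phi(x,x+y)\,d\mu(x).$$
As functions of $x\in E$, both integrands have $\|\cdot\|_{(\rho/4)}$ norm at most $C$. By (22), the identity therefore holds for $\mu'$ up to an error $C\mathcal D$. By (21), the remaining points $y$ have measure at most $\mathcal D$ under both $\nu$ and $\nu'$. Integrating in $y$ gives
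$$\Big|\mathcal E_{\mu,\nu}(\Phi)-\int\Psi\,d(\mu*\nu)\Big|+\Big|\mathcal E_{\mu',\nu'}(\Phi)-\int\Psi\,d(\mu'*\nu')\Big|\le C\mathcal D.$$
Together with (23), this completes the proof. ∎

**Lemma 8.** *Given $\tau>0$, with probability at least $1-e^{-\tau^2}$,*
$$\|P_n-P\|_{\mathcal F}\le C\sqrt{\frac{m+\log|\mathcal F|+\tau^2}{n}}.$$

**Proof.** Fix $\Phi\in\mathcal F$, or take $\Phi=1$. Index the functions
$$f_\theta(y)=(1+\|\xi\|)^{-2}e^{i\langle\xi,y\rangle}\,\Phi(w,a+y-\Pi_Ey)$$
by $\theta=(\xi/(1+\|\xi\|),\,w,\,a,\,\Pi_E)$. Give the index set the distance $\mathrm d$ obtained by adding the Euclidean and operator norm distances of the components. Its covering numbers at scale $\epsilon\le1$ are at most $(C/\epsilon)^{Cm}$.

The map $\xi/(1+\|\xi\|)\mapsto\xi$ has derivative of norm at most $(1+\|\xi\|)^2$. By Cauchy's estimate on complex lines, $\Phi$ is $C/r$-Lipschitz on the relevant convex set. Hence
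$$|f_\theta(y)-f_{\theta'}(y)|\le C\,\mathrm d(\theta,\theta')\,(1+\|\Pi_Vy\|),\qquad V=E+E'+\operatorname{span}\{\xi,\xi'\}.$$
We have $\dim V\le2N+2$ and $\|Y\|_{\psi_2}\le2$. So the real and imaginary parts of the process $\sqrt n\int f_\theta\,d(P_n-P)$ have increments of sub-gaussian norm at most $C\,\mathrm d(\theta,\theta')$.

For such a process, Dudley's inequality (Vershynin, 2018, Theorem 8.1.6) bounds the supremum of the increments by a constant times the entropy integral plus $t$ times the diameter, with probability at least $1-2e^{-t^2}$. Here this bound is $C(\sqrt m+t)$. Since $f_\theta\to0$ uniformly as $\|\xi\|\to\infty$, it also bounds the process itself. A union bound over $\Phi$ and over the real and imaginary parts finishes the proof. ∎

We arrive at the main result.

**Theorem 9.** *Let Assumption 1 hold, and let $r\in(0,1]$. There are $s_0,\gamma_0,C>0$, depending only on $M$, $c_0$, $h$ and $r$, with the following property. Let $\mathcal F$ be a finite family of losses, and let $(\widehat\mu,\widehat\nu)$ be defined by (8) with $s\le s_0$ and $\gamma\le\gamma_0$. Given $\tau>0$, with probability at least $1-e^{-\tau^2}$,*
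$$\max_{\Phi\in\mathcal F}\big|\mathcal E_{\widehat\mu,\widehat\nu}(\Phi)-\mathbb E\,\Phi(AX,Y)\big|+\|\Sigma_{\widehat\mu}-\Sigma_\mu\|\le\varepsilon(n,\tau),$$
*where*
$$\varepsilon(n,\tau)=\frac C\gamma\Big(\sqrt{\frac{m+\log|\mathcal F|+\tau^2}{n}}+T_s(\nu)\Big).$$
*The term $T_s(\nu)$ vanishes if $\|\eta\|\le s$, and it is at most $e^{-s^2/(9\sigma^2)}$ if $\sigma\le s/3$.*

**Proof.** Put
$$\epsilon=\|P_n-P\|_{\mathcal F}+T_s(\nu)+\frac1n,\qquad\widehat\epsilon=\|\widehat\mu*\widehat\nu-P_n\|_{\mathcal F}+T_s(\widehat\nu).$$
The true pair is admissible, so
$$\widehat\epsilon+\gamma v(\widehat\mu)\le\epsilon+\gamma v(\mu).$$
Let $\mathcal D$ be the quantity of Proposition 7 for $(\widehat\mu,\widehat\nu)$. The last inequality gives $[v(\widehat\mu)-v(\mu)]_+\le\epsilon/\gamma$. Combined with Proposition 7, it also gives $\widehat\epsilon\le\epsilon+\gamma C_1\mathcal D$. For $\gamma\le1$ it follows that
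$$\mathcal D\le\frac\epsilon\gamma+\epsilon+\widehat\epsilon\le\frac{3\epsilon}\gamma+\gamma C_1\mathcal D.$$
With $\gamma_0=\min\{1,1/(2C_1)\}$ we get $\mathcal D\le6\epsilon/\gamma$. Proposition 7, Lemma 8 and (7) now give the claim. ∎

The three corollaries below are stated under the hypotheses of Theorem 9.

**Corollary 10.** *Let $R<\infty$, and let $\mathcal A$ be a finite family of analytic parameter rules with lower bound $\alpha_0$. Take $\mathcal F=\{\alpha_0\Phi_\alpha/(2(R+3)^2):\alpha\in\mathcal A\}$, and let $\widehat\alpha\in\mathcal A$ minimize $\mathcal E_{\widehat\mu,\widehat\nu}(\Phi_\alpha)$. With probability at least $1-e^{-\tau^2}$ over the training data,*
$$\mathbb E\|Z^{\widehat\alpha(Y)}(Y)-X\|^2\le\min_{\alpha\in\mathcal A}\mathbb E\|Z^{\alpha(Y)}(Y)-X\|^2+\frac{4(R+3)^2}{\alpha_0}\,\varepsilon(n,\tau),$$
*where the expectations are over a new pair $(X,Y)$.*

**Proof.** By (6), the members of $\mathcal F$ are losses. Apply Theorem 9 to $\widehat\alpha$ and to the best rule, and use (5). ∎

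The matrix $A$ need not be injective here. A family with $p$ bounded parameters, on which the loss depends in a Lipschitz way, is handled by a $1/n$-net. This gives $\log|\mathcal F|=O(p\log n)$.

**Corollary 11.** *Let $\Sigma_\mu$ have rank $h$, least nonzero eigenvalue $\lambda_{\min}$, and range projection $\Pi$. Let $\widetilde\Pi$ be the projection onto $h$ leading eigenvectors of $\Sigma_{\widehat\mu}$. With probability at least $1-e^{-\tau^2}$,*
$$\|\widetilde\Pi-\Pi\|\le4\varepsilon(n,\tau)/\lambda_{\min}.$$

**Proof.** The bound is trivial if $\varepsilon(n,\tau)\ge\lambda_{\min}/4$. Otherwise, the perturbation bound for spectral projections (De Vito, Fornasier and Naumova, 2016, Appendix A) gives $\|\widetilde\Pi-\Pi\|\le2\|\Sigma_{\widehat\mu}-\Sigma_\mu\|/\lambda_{\min}$. ∎

**Corollary 12.** *Take $r=1$, and assume that $\|\eta\|\le s$. There are parameter rules $\widehat\alpha_n$, computed from $Y_1,\dots,Y_n$, whose risks converge almost surely to the infimum of the risk over all measurable parameter rules.*

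**Proof.** Take $R=s$. Let $\alpha_1,\alpha_2,\dots$ be uniformly dense among the positive continuous functions on $B_{R+1}$. The error $\|Z^\alpha(Y)-X\|$ is continuous in $\alpha$ and bounded by $\|A^\dagger\|(R+1)+1$. By dominated convergence, the infimum of the risk over this sequence equals the infimum over all measurable rules.

For each $K$, approximate $\Phi_{\alpha_1},\dots,\Phi_{\alpha_K}$ within $1/K$ on $B_1\times B_{R+1}$ by real polynomials. Let $Q_K\ge1$ bound these polynomials on $\mathcal U$. Let $K_n\to\infty$ so slowly that, for large $n$, $K_n\le n$ and $Q_{K_n}\le n^{1/4}$. Apply Theorem 9 with $\tau^2=2\log n$ to the polynomials divided by $Q_{K_n}$, and choose the rule with the least estimated risk. By the Borel–Cantelli lemma, its risk almost surely exceeds the best risk among $\alpha_1,\dots,\alpha_{K_n}$ by $O(n^{-1/4}\sqrt{\log n}+1/K_n)$. ∎

## 5. Toy examples

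The first example shows that Theorem 9 does not extend to affine manifolds with boundary, however small the noise.

**Proposition 13.** *Let $m=d=1$, $A=1$ and $0<\sigma\le1/2$. There are two models with the same law of $Y$, in each of which $|\eta|\le\sigma$ and $X$ has a density between $1/2$ and $1$ on a segment. There are also two constant parameter rules such that, for every $n$, any method that chooses between them from $Y_1,\dots,Y_n$ has excess risk at least $\sigma^4$ with probability at least $1/2$ in one of the models.*

**Proof.** Let $U$ be uniform on $[-1/2,1/2]$, and let $\xi$ be an independent random sign. In the first model, $X=U+\sigma\xi$ and $\eta=0$. In the second, $X=U$ and $\eta=\sigma\xi$. In both, $V=\mathbb EY^2=1/12+\sigma^2\le1/3$.

Put $\theta=\alpha/(1+\alpha)$. The risk of the constant rule $\alpha$ is $\theta^2V$ in the first model, and $\theta^2V-2\theta\sigma^2+\sigma^2$ in the second. The first model prefers $\theta=\sigma^2/(4V)$ to $\theta=3\sigma^2/(4V)$, and the second prefers the reverse. In both cases the margin is $\sigma^4/(2V)\ge\sigma^4$. The choice of any method has the same law in the two models. ∎

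The second example shows that the threshold $s_0$ must depend on the geometry. In $\mathbb R^4$, let $S$ be uniform on the circle of radius $1/2$ in the first two coordinates. Let $S'$ be independent and uniform on the circle of radius $\epsilon\le1/2$ in the last two. The datum $Y=S+S'$ is a noisy sample from a circle, and it is also an exact sample from a thin torus. Both models satisfy Assumption 1, and their matrices $\Sigma_\mu$ differ. So the thresholds of the circle and of the torus cannot both be at least $\epsilon$.

Finally, let $M$ consist of two points with unknown weights, and let there be no noise. Estimating $\Sigma_\mu$ then amounts to estimating a Bernoulli parameter. Hence the exponent of $n$ in Theorem 9 cannot be improved, even with labels.

## 6. Conclusions and future directions

On a closed analytic manifold, and for small bounded noise, noisy data alone determine the risk of analytic parameter rules at the rate $n^{-1/2}$. No model for the noise is needed beyond centering and independence from the solution. The argument applies to any bounded analytic loss, so it is not tied to Tikhonov regularization.

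The result has limitations, and each suggests a question.

- The thresholds and constants come from compactness and from the open mapping theorem. It would be useful to express them through the reach, the volume and the radius of analyticity of $M$.
- The method needs a scale $s$ that lies above the noise and below $s_0$, and $s_0$ also depends on the width $r$. Some such separation is necessary by Section 5. The unknown threshold $\gamma_0$ is less serious, since $\gamma=1/\log n$ is eventually admissible and costs a logarithm.
- For unbounded noise the remainder in (7) is exponentially small but not zero. We do not know whether it can be removed while keeping a polynomial rate.
- The functional (8) is not jointly convex, and we give no algorithm for minimizing it.
- Lemma 1 uses a smooth retraction. Intersecting unions of closed manifolds, such as the set of sparse unit vectors, are therefore not covered.

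## Appendix A. Division of entire functions

**Lemma 14.** *Let $f$ and $g$ be entire. Let $\mathbb D'\subset\mathbb D$ be closed discs with centers $z'$ and $z_0$, and let $\epsilon$ be the ratio of their radii. If $|f|\le B$ on $\mathbb D$, with $B\ge1$, and $f(z_0)\ne0$, then*
$$|g(z')|\le\big(B/|f(z_0)|\big)^{1/\epsilon^2}\max_{\mathbb D'}|fg|.$$

**Proof.** The function $\phi=\log(B/|f|)$ is nonnegative and superharmonic on $\mathbb D$. Its area average over $\mathbb D$ is at most $\phi(z_0)$, so its average over $\mathbb D'$ is at most $\epsilon^{-2}\phi(z_0)$. Now average $\log|g|\le\log|fg|+\phi$ over $\mathbb D'$, and use the subharmonicity of $\log|g|$. ∎

**Proof of Lemma 2.** Fix $u$. Let $g(z)=L_q(zu)$, which has exponential type by (9), and let $f(z)=L_\mu(zu)e^{-zH(1,u)}$. Then $|f|\le1$ on $\{\operatorname{Re}z\ge0\}$. Consider the ball of radius $1/(1+\lambda)$ about a maximizer of $\langle u,\cdot\rangle$ on $M$. Its $\mu$-measure is at least $c(1+\lambda)^{-N}$, where $c>0$ depends only on $M$ and $c_0$. Hence
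$$f(\lambda)\ge e^{-1}c\,(1+\lambda)^{-N}\qquad(\lambda>0).$$

Let $\operatorname{Re}z=\lambda>0$ and $|\operatorname{Im}z|\le\lambda/4$. The disc of radius $\lambda/4$ about $z$ lies in the disc of radius $\lambda/2$ about $\lambda$, which lies in $\mathcal S$. On the larger disc, $|fg|\le Ke^{3t\lambda/2}$ by hypothesis. Lemma 14 gives
$$|g(z)|\le CK(1+\lambda)^{4N}e^{3t\lambda/2}\le K'e^{2t|\operatorname{Re}z|},\qquad K'=CKt^{-4N}.$$
Replacing $u$ by $-u$ gives the same bound in the opposite sector.

On the boundary of the sector $\{\operatorname{Im}z\ge|\operatorname{Re}z|/4\}$ we therefore have $|g(z)e^{8itz}|\le K'$. This sector has opening less than $\pi$. By the Phragmén–Lindelöf principle (Levin, 1996, Lecture 6), a function of exponential type that is bounded by $K'$ on its boundary is bounded by $K'$ inside. The lower sector is treated in the same way. Thus $|g(z)|\le K'e^{8t|z|}$ on $\mathbb C$, and Cauchy's estimate on the circle of radius $k/(8t)$ gives
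$$|g^{(k)}(0)|\le K'(8et)^k.$$

Now $g^{(k)}(0)=\sum_{|\beta|=k}\frac{k!}{\beta!}q_\beta u^\beta$ is the value on the diagonal of the symmetric $k$-linear form with entries $q_\beta$. The polarization formula bounds these entries by $k^k/k!\le e^k$ times the supremum over real unit vectors $u$. Since $8e^2<60$, the lemma follows. ∎

## Appendix B. Extension from analytic manifolds

We use Cartan's Theorem B in the following form (Hörmander, 1990, Theorem 7.4.3). If $\Omega$ is a Stein manifold and $\mathcal J\subset\mathcal O$ is a coherent sheaf of ideals, then $H^1(\Omega,\mathcal J)=0$. Consequently every global section of $\mathcal O/\mathcal J$ is induced by a holomorphic function on $\Omega$.

**Proof of Lemma 3.** Let
$$\Omega=\{w\in\mathbb C^N/2\pi\mathbb Z^N:\ \|\operatorname{Im}w\|<\rho\}.$$
This manifold is Stein, because $(\rho^2-\|\operatorname{Im}w\|^2)^{-1}$ is a strictly plurisubharmonic exhaustion (Hörmander, 1990, Theorem 5.2.10). The real parts of the points of $U_{\rho_0}$ lie in $B_2$, so $U_{\rho_0}$ injects into the quotient. Put
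$$V=\{w\in U_{\rho_0}\cap\Omega:\ \varpi(w)=w\}\supset M.$$
If $w=x+iy\in V$, then $x-\varpi(x)=\operatorname{Re}(\varpi(w)-\varpi(x))$, so $\ell(x)\le2\|y\|$. Hence $\operatorname{dist}(w,M)\le\sqrt5\rho<3\rho$. It follows that $V$ is closed in $\Omega$ and contained in $U_{3\rho}$.

Let $\mathcal I$ be the sheaf of ideals that is generated by the components of $w-\varpi(w)$ on $U_{3\rho}\cap\Omega$ and equals $\mathcal O$ off $V$. Its cube $\mathcal I^3$ is locally finitely generated, hence coherent. A holomorphic function $F$ on $U_{3\rho}$ defines a global section of $\mathcal O/\mathcal I^3$. By Theorem B there is $G\in\mathcal O(\Omega)$ such that $F-G$ and its derivatives of order at most two vanish on $M$.

The pairs $(F,G)$ with this property form a closed subspace of the Fréchet space $H^\infty(U_{3\rho})\times\mathcal O(\Omega)$, and the projection onto the first factor is surjective. By the open mapping theorem, when $|F|\le1$ we can choose $G$ with $|G|\le C_\rho$ on the compact set $\{\|\operatorname{Im}w\|\le3\rho/4\}$. Its Fourier coefficients then satisfy $|c_\xi|\le C_\rho e^{-3\rho\|\xi\|/4}$, which gives the first bound. The second follows from Taylor's formula on the segment from $\varpi(x)$ to $x$, together with Cauchy's estimates for the third derivatives of $F$ and $G$. ∎
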